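# Can Buyers Move Walrasian Prices?

Claude

*Autonomous unpublished manuscript*

Walrasian prices summarize the buyers' valuations only if the buyers reveal them, and in a finite market a buyer can profit by hiding her demand. Known arguments that this problem fades in large markets fix the number of goods or add uncertainty to the supply. We show that neither is needed when bids are gross substitutes, each bid is for at most $r$ units in total, and each buyer is independently absent with probability at least $\delta$. Let $s$ be the smallest supply of a good. We give two main results, valid for every rule that selects a Walrasian equilibrium. First, if the true valuations are admissible bids, the expected sum of all buyers' gains from misreporting is an $O(\sqrt{r/(\delta s)})$ fraction of the optimal welfare. For $r\ge2$ this is tight already with one good. Second, every Bayes–Nash equilibrium with independent valuations loses at most an $O(r^{3/2}/\sqrt{\delta s})$ fraction of the best welfare attainable with bundles of at most $r$ units if valuations are fractionally subadditive. For arbitrary valuations the fraction is $O(r^{5/2}/\sqrt{\delta s})$. No bound depends on the number of goods, the number of buyers, or the range of the values. Absences are unnecessary when buyers are i.i.d., play symmetrically, and outnumber the units for sale by slightly more than two to one.

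Categories and Subject Descriptors: F.0 [**Theory of Computation**]: General

General Terms: Economics, Theory

Additional Key Words and Phrases: Walrasian mechanism, price taking, gross substitutes, price of anarchy, anti-concentration

> *"...the influence of an individual participant on the economy cannot be mathematically negligible, as long as there are only finitely many participants."*
>
> — Robert J. Aumann, Markets with a Continuum of Traders

## 1. INTRODUCTION

Hsu et al. [2016] ask whether Walrasian prices can coordinate a market on their own. They identify two obstacles: buyers must break ties, and prices computed for one population are used on another. Their analysis points to a third. At the minimal Walrasian prices, every positive price is held in place by an indifferent buyer. If that buyer also purchases the good or a substitute for it, she may lower her bill by understating her demand. The prices are then computed from the wrong valuations.

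One expects this effect to disappear in a large market, but a market can be large in several ways. Markets for advertising, freight or computing time may have millions of distinct goods and a moderate supply of each. A guarantee that needs the supply of each good to exceed the number of goods says nothing about them. Large supply alone is also insufficient: if demand exceeds supply by one unit, any buyer can make the price collapse. Some uncertainty is necessary.

For one good, Swinkels [2001] showed that a little uncertainty about who attends is enough. The demand at a fixed price is then a sum of independent random variables, and is unlikely to be very close to the supply. With many goods this independence is lost. Whether a buyer wants one good depends on the prices of the others, and hence on everyone else who attends.

We show that uncertain attendance is nevertheless enough for any number of goods. Suppose that bids are substitutes, that each is for at most $r$ units, and that each buyer is independently absent with probability at least $\delta$.

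- *Prices are nearly unique and hard to move* (Theorem 3.1). The Walrasian prices of a good $g$ with supply $s_g$ straddle a given level with probability at most $\sqrt{r/(\delta s_g)}$. A given buyer can move the price across that level with probability at most $3r\sqrt{r/(\delta s_g)}$. The other goods may have any supplies.
- *Misreporting gains little* (Theorem 4.1). If the valuations are admissible bids and every supply is at least $s$, the buyers' gains from unilateral misreports sum, in expectation, to at most a $6\sqrt{r/(\delta s)}$ fraction of the optimal welfare. This holds even if each buyer sees all other reports first. A matching example for $r\geq 2$ uses one good, so in the worst case many goods are no more manipulable than one, up to a constant factor.
- *All equilibria are nearly efficient* (Theorem 5.1). With independent valuations over bundles of at most $r$ units, every equilibrium loses at most a $3\kappa r^{3/2}/\sqrt{\delta s}$ fraction of the optimal welfare. Here $\kappa=1$ for fractionally subadditive valuations and $\kappa\le r$ always. Only the bids must be substitutes, so the true valuations need not admit a Walrasian equilibrium.

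We assume no genericity, no densities, no bound on the values, and no restriction on overbidding. Section 6 transfers the last two results to the sampling model of Hsu et al., with a fixed number of i.i.d. buyers, provided that there are enough buyers and that play is symmetric.

The closest earlier result is due to Cole and Tao [2016]. They prove that Walrasian mechanisms with gross substitutes bids of bounded size become efficient in large markets. They require uncertain *supply*, bounded expected values and optimal welfare linear in the number of buyers, and their error grows at least polynomially with the number of goods. Feldman et al. [2016] use uncertain attendance to prove asymptotic efficiency of simultaneous uniform-price auctions, where each good is cleared separately. Without a largeness assumption, Babaioff et al. [2014] give constant-factor guarantees for Walrasian mechanisms when overbidding is restricted. Limit theorems for incentives go back to Roberts and Postlewaite [1976], who fix the goods. Azevedo and Budish [2019] obtain rates for a fixed finite set of types.[^1]

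[^1]: For unit-demand buyers, Hassidim and Romm [2014] and Kanoria et al. [2018] bound the spread of equilibrium prices under specific distributional models. Nguyen [2026] studies how large capacities limit manipulation in price-based random assignment.

## 2. SUBSTITUTES BIDS AND UNCERTAIN ATTENDANCE

There are $k$ goods with positive integer supplies $\vec s=(s_1,\dots,s_k)$, and $s=\min_g s_g$. We write $|x|$ for the sum of the coordinates of $x$. Fix a cap $r\ge1$, and let $X=\{x\in\mathbb Z_{\ge0}^k:|x|\le r\}$ be the set of bundles.

We express substitutability through an exchange property. For $u\in\mathbb Z^d$ put $u_0=-|u|$. Let $e_1,\dots,e_d$ be the unit vectors, and let $e_0=0$.

*Definition* 2.1 (*Substitutes bids*). A function $F:\mathbb Z^d\to\mathbb R\cup\{-\infty\}$ is *$M^\natural$-concave* if the following holds. Whenever $F(u)$ and $F(u')$ are finite and $u_c>u'_c$ for an index $c\in\{0,\dots,d\}$, there is an index $c'\in\{0,\dots,d\}$ with $u_{c'}<u'_{c'}$ and

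$$F(u)+F(u')\le F(u-e_c+e_{c'})+F(u'+e_c-e_{c'}).\tag{1}$$

A *bid* is an $M^\natural$-concave function $b$ on $\mathbb Z^k$ with $b(0)=0$ and $b=-\infty$ outside $X$. The *null bid* is finite only at $0$.

When a buyer wants at most one unit of each good, this is the gross substitutes condition of Kelso and Crawford [1982], as shown by Fujishige and Yang [2003]. With several units it is known as strong substitutes; see Shioura and Tamura [2015]. Restricting such a valuation to $X$ preserves the condition.

An allocation to a set $N$ of buyers is *feasible* if $\sum_{i\in N}x_i\le\vec s$. Let $W(N)$ be the maximum of $\sum_{i\in N}b_i(x_i)$ over feasible allocations. A *Walrasian equilibrium* consists of prices $p\ge0$ and a feasible allocation such that each $x_i$ maximizes $b_i(x)-p\cdot x$ and every good with a positive price sells out. We use three standard facts [Murota 2003, Chapters 6, 8 and 11].

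- **(F1)** $M^\natural$-concavity is preserved by adding a linear function, by maximizing out coordinates, and by the convolution $u\mapsto\max_{u'}[F(u')+F'(u-u')]$, provided the result is nowhere $+\infty$.
- **(F2)** An $M^\natural$-concave function has diminishing returns: $F(u+d+d')+F(u)\le F(u+d)+F(u+d')$ for integer vectors $d,d'\ge0$.
- **(F3)** Every profile of bids has a Walrasian equilibrium. Walrasian allocations attain $W(N)$, and every Walrasian price vector supports every allocation attaining $W(N)$.

A *Walrasian mechanism* collects bids, selects a Walrasian equilibrium $(p,x)$ for them by any rule, and charges buyer $i$ the amount $p\cdot x_i$. Selecting the minimal prices is one example. All rules and strategies are assumed measurable, and the expected optimal welfare is assumed finite.

*Definition* 2.2 (*Uncertain attendance*). Attendance is *$\delta$-uncertain* if the set $N\subseteq[n]$ of buyers present contains each $i$ independently with some probability $q_i\le1-\delta$, independently of the valuations and of the bids the buyers would submit.

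We write $N+i$ and $N-i$ for $N\cup\{i\}$ and $N\setminus\{i\}$. Sections 3 and 4 treat fixed bids. Random bids follow by conditioning.

## 3. PRICE IMPACT AND THE PEGGED MARKET

Fix a good $g$ and a level $z>0$. We say that the price of $g$ is *undetermined at $z$* if the market has Walrasian price vectors $p,p'$ with $p_g<z<p'_g$. We say that buyer $i$ *can move $g$ across $z$* if she has two bids which, together with the bids of $N-i$, admit Walrasian price vectors $p$ and $p'$ respectively with $p_g<z<p'_g$. Her two bids may depend on $N$.

THEOREM 3.1. *Fix any bids, and let attendance be $\delta$-uncertain. For every good $g$, level $z>0$ and buyer $i$,*

$$\Pr[\textit{the price of } g \textit{ is undetermined at } z]\le\sqrt{\frac r{\delta s_g}},$$

$$\Pr[\,i\textit{ can move } g\textit{ across } z\,]\le 3r\sqrt{\frac r{\delta s_g}}.$$

Integrating over $z$ gives a simple consequence. If prices never exceed $H$, the largest and smallest Walrasian prices of $g$ differ by at most $H\sqrt{r/(\delta s_g)}$ in expectation.

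Substitutability is needed here. Suppose two goods have equal supply $s$, and every buyer has value $1$ for the pair and $0$ for either good alone. Whenever more than $s$ buyers attend, every $p\geq 0$ with $p_1+p_2=1$ is Walrasian.

Even with substitutes, the buyers of a good can be strongly dependent. Let $r\ge2$ and split the buyers into groups of $r$. Give each group $r$ private goods, each with supply $r-1$. A buyer has value $1$ for each of up to $r$ distinct goods, chosen from her group's goods and $g$. An incomplete group has no need for $g$, while a complete group needs $r$ units of it. If exactly $s_g/r$ groups are complete, any common price in $[0,1]$ for $g$ and those groups' goods is Walrasian, with all other prices zero. When $r$ divides $s_g$ and each buyer attends with probability $1/2$, a suitable number of groups makes this happen with probability $\Omega(\sqrt{r/s_g})$.

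The proof shows that the dependence can be no worse than this. We first isolate one good. In the *pegged market*, $g$ is in unlimited supply at price $z$ and the other goods keep their supplies. Its allocation $x(N)$ solves

$$\max\ \sum_{i\in N}\big(b_i(x_i)-z\,x_{ig}\big)\qquad\text{subject to}\qquad\sum_{i\in N}x_{ih}\le s_h\quad(h\ne g).$$

Absent buyers receive $0$, and we choose the lexicographically smallest optimum in $\mathbb Z^{n\times k}$. Let $y_i(N)=x_{ig}(N)$, and let $A(N)=\sum_iy_i(N)$ be the number of units of $g$ sold.

LEMMA 3.2. *For every set $N$ of buyers the following hold.*

(a) *For all $i$ and $j$, we have $y_i(N-j)\le y_i(N)$ and $A(N)-A(N-j)\le r$.*

(b) *Let $p$ be Walrasian for $N$. If $p_g<z$ then $A(N)\le s_g$. If $p_g>z$ then $A(N)\ge s_g$.*

(c) *Let $x^*$ be the lexicographically smallest feasible allocation attaining $W(N)$. If some Walrasian $p$ for $N$ has $p_g>z$, then $x^*_{ig}\le y_i(N)$ for all $i$.*

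PROOF. We begin with (b). Let $(p,x)$ be a Walrasian equilibrium that sells $a$ units of $g$. Each $x_i$ is demanded at $p$, and no allocation of the pegged market spends more than $x$ does on the other goods. Hence $x$ is optimal in the market pegged at $p_g$. Adding this optimality inequality to the one for $x(N)$ gives $(p_g-z)(A(N)-a)\ge0$. Since $a\le s_g$, with equality when $p_g>0$, (b) follows.

For the other parts we make the optima unique. Let $\tilde b_i(x)=b_i(x)-zx_g-\eta_i\cdot x$, where the numbers $\eta_{ih}>0$ are small and decrease rapidly in the lexicographic order. There are finitely many allocations, so we can choose $\eta$ to make each of our lexicographic choices the unique optimum of its perturbed problem.

Let $\bar u$ denote a vector $u$ with coordinate $g$ deleted, and let $\bar s$ be the supplies of the other goods. For a set $M$ of buyers define

$$F_M(y,w)=\max\Big\{\sum_{i\in M}\tilde b_i(x_i)\ :\ x_{ig}=y_i\ \ (i\in M),\quad\sum_{i\in M}\bar x_i\le w\Big\}.$$

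Regard each buyer's units of $g$ as a separate good. Then $F_M$ is the convolution of the functions $\tilde b_i$ with the function that is $0$ on $\{y=0,\ w\ge0\}$ and $-\infty$ elsewhere. By (F1) it is $M^\natural$-concave.

For (a), let $j\in N$ and $M=N-j$, and put $w=\bar s-\bar x_j(N)$. The vector $y=(y_i(N))_{i\in M}$ is the unique maximizer of $F_M(\cdot,w)$. The vector $y'=(y_i(M))_{i\in M}$ is the unique maximizer of $F_M(\cdot,\bar s)$. Put $u=(y',\bar s)$ and $u'=(y,w)$.

Suppose $u_c>u'_c$, where $c$ is a buyer or $c=0$. The partner $c'$ in (1) cannot be a good, because $\bar s\ge w$. So the exchange alters $y$ and $y'$ and leaves $w$ and $\bar s$ unchanged. By uniqueness both values strictly decrease, contradicting (1). Therefore $y'\le y$ and $u_0\le u'_0$. The second inequality says that $|y|-|y'|\le|\bar x_j(N)|$, so $A(N)-A(N-j)\le|x_j(N)|\le r$.

For (c), let $\xi=(x^*_{ig})_{i\in N}$ and $y=(y_i(N))_{i\in N}$. By (F3) we have $|\xi|=s_g$, and $\xi$ is the unique maximizer of $F_N(\cdot,\bar s)$ among vectors with that sum. The vector $y$ is the unique unconstrained maximizer. Suppose $\xi_i>y_i$, and apply (1) to $(\xi,\bar s)$ and $(y,\bar s)$ with $c=i$. The partner cannot be a good. It cannot be $0$, since $|y|\ge|\xi|$ by (b). So it is a buyer, and the exchange preserves $|\xi|$. Again both values strictly decrease, a contradiction. ∎

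The next lemma is the main step. For sums of independent terms, its first part is a bound of Littlewood–Offord type [Erdős 1945]. We show that independence can be replaced by Lemma 3.2(a), even though each term may depend on arbitrarily many buyers.[^2]

[^2]: Identities (2) and (3) below are the duality formula and the Skorokhod isometry for Bernoulli variables; see Privault [2008]. Bounding a density through such a duality is a standard idea in Malliavin calculus [Nualart 2006]. We derive both identities directly.

LEMMA 3.3. *Let attendance be $\delta$-uncertain. Let $y_i(N)$ be any nonnegative integers that vanish for $i\notin N$ and satisfy Lemma 3.2(a) with $A=\sum_iy_i$. For every integer $t\ge1$,*

(a) $\Pr[A(N)=t]\le\sqrt{r/(\delta t)}$;

(b) *if $t\ge r$, then*

$$\mathbb E\sum_iy_i(N)\,\mathbf 1\{A(N-i)\le t\le A(N)\}\ \le\ 6\sqrt{\frac r{\delta t}}\ \mathbb E\min\{A(N),t\}.$$

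PROOF. Part (a) is trivial for $t<r$, so assume $t\ge r$. Define

$$\omega(a)=\frac t{\max\{a,t\}},\qquad f_i(N)=y_i(N)\,\omega(A(N)),\qquad\mu=\mathbb E\min\{A,t\}.$$

Then $\sum_if_i=\min\{A,t\}$. Write $\nabla_i\phi(N)=\phi(N)-\phi(N-i)$ and $\chi_i=(\mathbf 1\{i\in N\}-q_i)/(1-q_i)$. Conditioning on $N-i$ shows that $\mathbb E[\chi_i\phi]=\mathbb E[\nabla_i\phi]$ for every function $\phi$. Put

$$Z=\sum_i\chi_i\,f_i(N+i).$$

The factor $f_i(N+i)$ does not depend on whether $i$ attends. Hence $\mathbb EZ=0$ and

$$\mathbb E[\phi Z]=\mathbb E\sum_if_i\,\nabla_i\phi.\tag{2}$$

Now expand $Z^2$. On the diagonal, use $\mathbb E\chi_i^2=q_i/(1-q_i)$. Off the diagonal, apply $\mathbb E[\chi_i\phi]=\mathbb E[\nabla_i\phi]$ once for each of the two indices. This gives

$$\mathbb EZ^2=\mathbb E\sum_j\frac{f_j^2}{1-q_j}+\mathbb E\sum_{i\ne j}(\nabla_jf_i)(\nabla_if_j).\tag{3}$$

A pair contributes only if each buyer affects the other. This is why the number of buyers who affect the demand for $g$ will not matter.

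Write $\nabla_jf_i=\alpha_{ij}-\beta_{ij}$, where

$$\alpha_{ij}=\omega(A(N))\,\nabla_jy_i,\qquad\beta_{ij}=y_i(N-j)\big[\omega(A(N-j))-\omega(A(N))\big].$$

Both are nonnegative, so $(\nabla_jf_i)(\nabla_if_j)\le\alpha_{ij}\alpha_{ji}+\beta_{ij}\beta_{ji}$.

We have $\alpha_{ji}\le f_j$ and $\sum_{i\ne j}\alpha_{ij}\le\nabla_jA-y_j\le r-y_j$. The diagonal terms and the $\alpha$ terms therefore total at most

$$\sum_jf_j\Big(\frac{y_j}\delta+r-y_j\Big)\le\frac r\delta\min\{A,t\}.$$

The $\beta$ terms vanish unless $A>t$. In that case let $A'=\max\{A(N-j),t\}$. The bracket in $\beta_{ij}$ equals $t(A-A')/(AA')\le r/A$, so $\beta_{ij}\le ry_i/A$. Thus the $\beta$ terms total at most $r^2\mathbf 1\{A>t\}\le r\min\{A,t\}$. Altogether,

$$\mathbb EZ^2\le 2r\mu/\delta.$$

For (a), take $\phi=\mathbf 1\{A\ge t\}$. Every term on the right of (2) is nonnegative. When $A=t$, removing any buyer with $y_i>0$ lowers $A$, so these terms sum to $t$. By Cauchy–Schwarz,

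$$t\Pr[A=t]\le\mathbb E\big[(\phi-\tfrac12)Z\big]\le\tfrac12\sqrt{2rt/\delta}.$$

For (b), take $\phi=\mathbf 1\{A\ge t\}+\mathbf 1\{A>t\}$. Again all terms in (2) are nonnegative. Suppose $y_i(N)>0$ and $A(N-i)\le t\le A(N)$. Then $A(N-i)<A(N)$, so $\nabla_i\phi\ge1$. Also $A(N)\le t+r\le2t$, so $f_i\ge y_i/2$. Since $\mathbb E\phi^2\le4\Pr[A\ge t]\le4\mu/t$, the left side of (b) is at most

$$2\,\mathbb E[\phi Z]\le2\sqrt{4\mu/t}\,\sqrt{2r\mu/\delta}\le6\mu\sqrt{r/(\delta t)}.\qquad∎$$

PROOF OF THEOREM 3.1. If the price of $g$ is undetermined at $z$, then $A(N)=s_g$ by Lemma 3.2(b). Lemma 3.3(a) gives the first bound.

Suppose that $i$ can move $g$ across $z$. The number $A(N-i)$ does not depend on her bid. By Lemma 3.2, her first bid gives $A(N-i)\le A(N+i)\le s_g$, and her second gives $s_g\le A(N+i)\le A(N-i)+r$. It remains to show that

$$\Pr[\,s_g-r\le A(N-i)\le s_g\,]\le3r\sqrt{r/(\delta s_g)}.\tag{4}$$

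This is trivial if $s_g<2r$. Otherwise apply Lemma 3.3(a), with $q_i=0$, to each of the $r+1$ values in the interval. Each value is at least $s_g/2$, and $\sqrt2(r+1)\le3r$. ∎

## 4. THE GAINS FROM MISREPORTING

In this section the functions $b_i$ are the true valuations. For $i\in N$, let $G_i$ be the supremum of the extra utility she can obtain by changing her bid when everyone else is truthful. She may choose the new bid after seeing $N$ and all the other bids.

THEOREM 4.1. *Suppose the valuations are bids in the sense of Definition 2.1 and attendance is $\delta$-uncertain. In every Walrasian mechanism,*

$$\mathbb E\sum_{i\in N}G_i\ \le\ 6\sqrt{\frac r{\delta s}}\ \mathbb E\,W(N).$$

PROOF. We start with the familiar fact that no buyer can obtain more than her marginal contribution $W(N)-W(N-i)$, which is her VCG utility (cf. Gul and Stacchetti [1999]). Let $(p',x')$ be the outcome after any misreport by $i$. The others demand their bundles, and priced goods sell out. Hence

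$$W(N-i)\le\sum_{j\ne i}\big(b_j(x'_j)-p'\cdot x'_j\big)+p'\cdot\vec s=\sum_{j\ne i}b_j(x'_j)+p'\cdot x'_i.$$

It follows that $b_i(x'_i)-p'\cdot x'_i\le W(N)-W(N-i)$.

Let $p$ be the truthful prices, let $x^*$ be as in Lemma 3.2(c), and let $p^i$ be Walrasian for $N-i$. By (F3), buyer $i$'s truthful utility is $b_i(x_i^*)-p\cdot x_i^*$. Moreover,

$$\sum_{j\ne i}b_j(x_j^*)\le\sum_{j\ne i}\max_x\big(b_j(x)-p^i\cdot x\big)+p^i\cdot(\vec s-x_i^*)=W(N-i)-p^i\cdot x_i^*.$$

So her marginal contribution is at most $b_i(x_i^*)-p^i\cdot x_i^*$, and $G_i\le x_i^*\cdot(p-p^i)$. In particular $\sum_iG_i\le p\cdot\vec s\le W(N)$, which proves the theorem when $s<r$.

Assume $s\ge r$. We now mark each pegged market with its good and level. Using $p_g-p_g^i\le\int_0^\infty\mathbf 1\{p_g^i<z<p_g\}\,dz$ and Lemma 3.2(b) and (c),

$$\sum_{i\in N}G_i\le\sum_g\int_0^\infty\sum_iy_i^{g,z}(N)\,\mathbf 1\{A^{g,z}(N-i)\le s_g\le A^{g,z}(N)\}\,dz.\tag{5}$$

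By Lemma 3.3(b), it suffices to prove that for every $N$,

$$\sum_g\int_0^\infty\min\{A^{g,z}(N),s_g\}\,dz\le W(N).\tag{6}$$

The optimal welfare is an $M^\natural$-concave function of the supply vector, by (F1). Let $h_g(c)$ be its value when $s_g$ is replaced by $c$. Then $h_g$ is nondecreasing, it is concave by (F2), and $A^{g,z}(N)$ maximizes $h_g(c)-zc$. For almost every $z$, therefore, $\min\{A^{g,z}(N),s_g\}$ counts the integers $c\in[1,s_g]$ with $h_g(c)-h_g(c-1)>z$.

The integral for $g$ thus equals $h_g(s_g)-h_g(0)$, the welfare lost by removing $g$ alone. By (F2), this is at most the loss from removing $g$ after goods $1,\dots,g-1$. Those losses sum to $W(N)$. ∎

The proof bounds the total excess of VCG utilities over Walrasian utilities. So the same quantity bounds the expected difference between the revenue of any Walrasian mechanism and the VCG revenue.

The dependence on all three parameters is tight.

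PROPOSITION 4.2. *There is an absolute constant $c>0$ with the following property. Let $r\ge2$, $0<\delta<1$ and $s=Lr-1$ for an integer $L\ge1$. There is a market with one good and $\delta$-uncertain attendance in which every Walrasian mechanism has*

$$\mathbb E\sum_{i\in N}G_i\ge c\,\min\Big\{1,\sqrt{\frac r{\delta s}}\Big\}\ \mathbb E\,W(N).$$

PROOF. Each buyer has value $1$ per unit for up to $r$ units, and attends with probability $1-\delta$. Choose $n$ with $\lfloor(n+1)(1-\delta)\rfloor=L$. Then $L$ is a mode of $|N|$, and the variance of $|N|$ is $\sigma^2\le\delta(L+1)\le4\delta s/r$. Chebyshev's inequality gives $\Pr[|N|=L]\ge3/(16\sigma+4)$.

When $|N|=L$, the price is $1$ and all utilities are zero. A buyer who instead bids a small $\eta>0$ per unit for up to $r-1$ units receives them at a price of at most $\eta$. Hence $\sum_iG_i\ge L(r-1)\ge s/2$ on this event, while $W(N)\le s$ always. ∎

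## 5. WELFARE WITH STRATEGIC BUYERS

Theorem 4.1 says that truthful bidding is nearly stable. It does not exclude other equilibria with poor welfare. To exclude them, we use the fact that Theorem 3.1 holds for every profile of bids.

The buyers now have independent random valuations $v_i:X\to\mathbb R_{\ge0}$ with $v_i(0)=0$. These need not be substitutes or identically distributed. Let OPT be the expected maximum welfare of the buyers present, over feasible allocations with bundles in $X$.

*Definition* 5.0 (*Complementarity*). A valuation $v$ has *complementarity at most $\kappa$* if for every $x\in X$ there is $a\in\mathbb R_{\ge0}^k$ with

$$a\cdot x\le\kappa\,v(x)\qquad\text{and}\qquad v(x')\ge v(x)-a\cdot(x-x')\quad\text{for all }0\le x'\le x.$$

Every valuation has complementarity at most $r$: take $a_g=v(x)$ for all $g$. A valuation that is fractionally subadditive as a function of the set of units has complementarity at most $1$: take an additive function supporting it at $x$, and average over identical units. This class includes the monotone submodular valuations.

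A *strategy* maps a buyer's valuation to a bid. We allow the profile of strategies to be random and correlated, but it must be independent of the valuations and of attendance. It is a *$\gamma$-equilibrium* if there are $\gamma_i\ge0$ with $\sum_i\gamma_i\le\gamma$ such that buyer $i$ cannot raise her expected utility by more than $\gamma_i$ by switching to an independently randomized strategy. Absent buyers have utility zero. The case $\gamma=0$ includes all mixed Bayes–Nash equilibria.

THEOREM 5.1. *Suppose the valuations are independent and have complementarity at most $\kappa$, bids are as in Definition 2.1, and attendance is $\delta$-uncertain. In every Walrasian mechanism, every $\gamma$-equilibrium has expected welfare at least*

$$\Big(1-\frac{3\kappa\,r^{3/2}}{\sqrt{\delta s}}\Big)\,\mathrm{OPT}-\gamma.$$

Given Theorem 3.1, the proof is a smoothness argument in the manner of Syrgkanis and Tardos [2013], Feldman et al. [2016], and Cole and Tao [2016].

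PROOF. Put $\varepsilon=3r^{3/2}/\sqrt{\delta s}$. Let $p$ be the random equilibrium prices, and let $U_i$ be buyer $i$'s expected utility. The null bid shows that $U_i\ge-\gamma_i$, so the expected prices are finite.

Fix a valuation $v$, a bundle $x$, and a vector $a$ as in Definition 5.0. Suppose buyer $i$ bids $a\cdot x'$ on $\{0\le x'\le x\}$ and $-\infty$ elsewhere, and receives $x'$ at prices $p'$. If $x'_g>0$ then $p'_g\le a_g$. If $x'_g<x_g$ then $p'_g\ge a_g$. Her utility is therefore at least

$$v(x)-a\cdot(x-x')-p'\cdot x'=v(x)-\sum_gx_g\min\{a_g,p'_g\}.$$

Couple $p'$ with $p$ by using the same bids and attendance for the other buyers. If $p_g<z<p'_g$, then $i$ can move $g$ across $z$. Theorem 3.1, applied conditionally on the others' bids, gives $\Pr[p'_g>z]\le\Pr[p_g\ge z]+\varepsilon$. Integrating over $0<z<a_g$ gives $\mathbb E\min\{a_g,p'_g\}\le\mathbb Ep_g+\varepsilon a_g$. So the expected utility of this bid is at least

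$$(1-\kappa\varepsilon)\,v(x)-x\cdot\mathbb Ep.\tag{7}$$

Now let buyer $i$ deviate as follows. She draws fresh valuations and attendance for the others, and computes an optimal allocation for them and herself by a fixed rule. She then submits the bid above for her own bundle $\hat x_i$. Put $\hat x_i=0$ when she is absent.

The pair $(v_i,\hat x_i)$ is independent of the others' actual bids and attendance, so (7) applies conditionally on it. It is distributed as buyer $i$'s valuation and bundle in the optimal allocation. Hence $\sum_i\mathbb Ev_i(\hat x_i)=\mathrm{OPT}$ and $\sum_i\mathbb E\hat x_i\le\vec s$. Summing over buyers,

$$\sum_iU_i+\gamma\ge(1-\kappa\varepsilon)\,\mathrm{OPT}-\vec s\cdot\mathbb Ep.$$

Priced goods sell out, so the expected welfare equals $\sum_iU_i+\vec s\cdot\mathbb Ep$. ∎

For $\kappa=1$ and constant $\delta$, the loss vanishes once $s\gg r^3$. A guarantee of this form needs $s$ to be at least nearly quadratic in $r$, as the following example shows.

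Take one good, minimal prices, and attendance probability $1/2$. Let $d=\lceil2\sqrt{s\ln s}\rceil$, and let $r$ be even with $2d\le r\le s$. There are $2s-r$ buyers with value zero, each bidding $1$ for one unit. Let $K$ be the number of them present. One further buyer has value $1$ per unit for $r$ units, and bids that value for only $r/2-d$ units.

By Hoeffding's inequality the price is zero except with probability at most $s^{-4}$. No bid earns the large buyer more than $\mathbb E\max\{s-K,0\}\le r/2+\sqrt s$. The profile is thus an $O(d)$-equilibrium. Its welfare is at most $r/4$, while $\mathrm{OPT}=r/2$. When $r\gg\sqrt{s\log s}$, it loses half the welfare with $\gamma=o(\mathrm{OPT})$.

## 6. SAMPLES OF FIXED SIZE

In the model of Hsu et al. [2016], exactly $n$ buyers are drawn independently from a distribution $\mathcal D$. Some further condition is needed, since $\mathcal D$ may be a point mass and reproduce the bad event of Proposition 4.2. It is enough to have many buyers. Those who receive nothing then play the part of the absent ones.

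THEOREM 6.1. *Suppose all $n$ buyers attend, their valuations are i.i.d. from $\mathcal D$, and $n\ge2\sum_gs_g+2$. The following hold in every Walrasian mechanism.*

(a) *If $\mathcal D$ is supported on bids, then $\mathbb E\sum_iG_i\le68\sqrt{r/s}\ \mathbb E\,W([n])$.*

(b) *If the valuations have complementarity at most $\kappa$, then every $\gamma$-equilibrium in which the buyers independently use the same mixed strategy has expected welfare at least $(1-17\kappa r^{3/2}/\sqrt s)\,\mathrm{OPT}-\gamma$.*

PROOF. Fix a pegged market. Say that $j\in N$ *loses in $N$* if $x_j(N)=0$, and *wins* otherwise. Deleting a loser does not change the allocation.

We claim that a loser still loses when buyers are added. Let $V(N)$ be the perturbed optimum from the proof of Lemma 3.2. By uniqueness, $j$ loses in $N$ exactly when $V(N)=V(N-j)$. Let $H(w)=\max_yF_M(y,w)$, and let $x$ be optimal for $M+i+j$, where $i,j\notin M$ are distinct. By (F1) and (F2),

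$$\begin{aligned}V(M+i+j)+V(M)&=\tilde b_i(x_i)+\tilde b_j(x_j)+H(\bar s-\bar x_i-\bar x_j)+H(\bar s)\\&\le\tilde b_i(x_i)+H(\bar s-\bar x_i)+\tilde b_j(x_j)+H(\bar s-\bar x_j)\\&\le V(M+i)+V(M+j).\end{aligned}$$

So $V$ is submodular as well as monotone, which proves the claim. Consequently, $B\subseteq N$ is the set of winners of $N$ if and only if everyone in $B$ wins in $B$ and each $j\in N\setminus B$ loses in $B+j$.[^3]

[^3]: This is the locality property used in sampling arguments for LP-type problems; see Gärtner and Welzl [2001].

In both parts of the theorem the bids are i.i.d. Draw $2n$ such bids, and let each buyer attend with probability $1/2$. Conditioned on $|N|=n$, the bids present are an i.i.d. sample of size $n$.

Fix a buyer $i$, and let $B$ be the set of winners of $N-i$. Let $\mathcal I$ consist of $i$'s bid and attendance, the set $B$, and the bids in $B$. By the claim, $\mathcal I$ determines both $x(N-i)$ and $x(N)$. We show that if $\Phi\ge0$ is a function of $\mathcal I$ that vanishes unless $A(N-i)\le s_g$, then

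$$\mathbb E\big[\Phi\ \big|\ |N|=n\big]\le4\,\mathbb E\Phi.\tag{8}$$

Given $\mathcal I$, all we know about each remaining buyer $j$ is that she is absent or loses in $B+j$. So these buyers still attend independently, each with probability at most $1/2$. If $A(N-i)\le s_g$, then $|B|\le\sum_hs_h\le n/2-1$. The event $|N|=n$ then requires a specific number $t\ge n/2$ of the remaining buyers to attend. Lemma 3.3(a), applied to their attendance indicators with $r=1$, bounds the probability of this by $2/\sqrt n$. Since $\Pr[|N|=n]=\binom{2n}n4^{-n}\ge1/(2\sqrt n)$, we obtain (8).

For (a) we may assume $s\ge r$, as before. Inequality (5) holds for every choice of Walrasian prices, so relabeling the buyers present is harmless. Apply (8) to each term of (5), and then use Lemma 3.3(b) with $\delta=1/2$ and (6). The resulting bound is $24\sqrt{2r/s}\ \mathbb EW(N)$. Finally, $\mathbb EW(N)\le\mathbb EW([2n])\le2\,\mathbb EW([n])$.

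For (b), apply (8) to $\Phi=\mathbf 1\{i\in N\}\,\mathbf 1\{s_g-r\le A(N-i)\le s_g\}$ and use (4). Buyer $i$ attends with probability $1/2$, with or without the conditioning. So in the sample of size $n$, a given buyer can move $g$ across $z$ with probability at most $12r\sqrt{2r/s}\le17r^{3/2}/\sqrt s$. This bound is the only way in which the proof of Theorem 5.1 used uncertain attendance. ∎

## 7. OPEN QUESTIONS

Three gaps remain. First, we have not determined the right power of $r$ in Theorem 5.1. For $\kappa=1$ and constant $\delta$, the supply needed lies between roughly $r^2$ and $r^3$. Can the right side of (4) be improved to $O(r/\sqrt{\delta s_g})$? Second, Theorem 4.1 bounds the total gain from misreporting, and so speaks only about a typical buyer. How much supply makes the gain small for every buyer? Third, Proposition 4.2 uses buyers who want many units of one good. If each buyer wants at most one unit of each good, does Theorem 4.1 hold with no dependence on $r$?
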